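# Worst-Case Learning Rates of the Squared-Kernel Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**—The surrogate-based method (SBM) of Teng et al. trains a nonlinear support vector machine (SVM) whose offset is penalized and whose dual contains the square of the kernel matrix. This paper determines how accurate that machine can be. The kernel is positive semidefinite with diagonal at most one, and the $M$ training points are drawn independently from a distribution with margin $\rho$ in feature space. Put $m=\rho^2M$. The ordinary kernel SVM has expected error $O(1/m)$. For small $\rho$ and large $m$, we find the worst-case expected error of the squared-kernel machine for every penalty parameter, up to a factor $O(\sqrt{\ln m})$. Up to this factor, the best penalty gives $m^{-2/3}$ if the separating hyperplane passes through the origin, and $m^{-1/2}$ if it may have an offset. At a fixed margin the first rate is exactly $\Theta(M^{-2/3})$. Its lower bound holds for the Gaussian kernel in unrestricted dimension and for all nonnegative dual vectors at once, so it covers every penalty and every iterate of SBM.

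**Keywords**—support vector machine; squared kernel; similarity features; sample complexity; lower bound

## I. INTRODUCTION

A kernel can enter a support vector machine (SVM) in two ways. It can replace the inner product, or its values at the training points can serve as features of a linear machine. The second way belongs to the generalized SVM of Mangasarian [2]. Teng et al. [1] adopt it for their surrogate-based method (SBM), prove that their nonnegative iterates converge to the dual solution, and report accuracy close to that of standard solvers. We ask what accuracy this formulation can guarantee, however well it is solved.

We first fix notation. A prime denotes transposition, $e$ is a vector of ones, and $I$ is the identity. The kernel is positive semidefinite with $K(x,x)\le1$. Unless stated otherwise, we identify a point with its feature vector, so that $K(x,z)=\langle x,z\rangle$ and $\|x\|\le 1$. For training data $(x_i,y_i)$, $i\le M$, the kernel matrix is $K$ and $D=\mathrm{diag}(y_i)$. For a penalty $\beta>0$, problem (6) of [1] is

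$$\min_{u\ge0}\ \tfrac12u'Qu-e'u,\qquad Q=I/\beta+D(KK'+ee')D. \tag{1}$$

Each $u\ge0$ defines a classifier

$$f_u(x)=\sum_i a_iK(x,x_i)+b,\qquad a=KDu,\quad b=e'Du. \tag{2}$$

This is the rule given by duality; the rule printed in [1] omits the factor $K$ in $a$. We write $w=\sum_i a_ix_i$, and $\hat f_\beta$ for the classifier at the solution of (1). By the Kuhn-Tucker (KT) conditions, its coefficients minimize

$$\|a\|^2+b^2+\beta\sum_i\xi_i^2,\qquad \xi_i=\max\{0,1-y_if(x_i)\}. \tag{3}$$

The solution $u$ and the minimum value $J$ of (3) satisfy

$$u=\beta\xi,\qquad J=u'Qu=e'u. \tag{4}$$

The closest earlier work concerns kernels used as similarity functions, a theory begun by Balcan and Blum [3]. Srebro [4] showed that kernel margin $\rho$ becomes similarity margin of order $\epsilon\rho^2$ outside a set of probability $\epsilon$, and that this is tight. The usual margin bound then asks for $\tilde O(\rho^{-4}\epsilon^{-3})$ examples to reach error $\epsilon$. A loss of margin, however, does not by itself give a lower bound on the error. Balcan, Blum and Srebro [5] improved the dependence on $\epsilon$ by changing to a 1-norm machine. For regression, the penalty $\|a\|^2$ was studied by Sun and Wu [6], and Guo and Shi [7] obtained minimax optimal rates for it.

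We show that in classification this penalty has a polynomial cost. For hyperplanes through the origin, and small $\rho$ and $\epsilon$, the best tuned machine (1) needs $\Omega(\rho^{-2}\epsilon^{-3/2})$ examples in the worst case. A further factor $O(\sqrt{\ln(1/\epsilon)})$ suffices. With an offset, $\epsilon^{-3/2}$ becomes $\epsilon^{-2}$, up to a logarithm. The ordinary SVM needs only $O(\rho^{-2}\epsilon^{-1})$ examples [8]. To our knowledge, these exponents have not been determined before. The hard distributions depend on $M$, and their dimension is unrestricted.

## II. METHODOLOGY

**Definition 1:** (Margin class) Let $0<\rho\le1$ and $\theta\in\{0,1\}$. The class $\mathcal P_\theta(\rho)$ consists of all kernels and distributions for which some unit vector $w^*$ and some $|b^*|\le\theta$ satisfy $y(\langle w^*,x\rangle+b^*)\ge\rho$ almost surely. The error of $f$ is $\mathrm{err}(f)=\Pr\{yf(x)\le0\}$.

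The results are expressed through

$$m=\rho^2M,\qquad \Lambda_0=\rho^{-2}\min\{\sqrt\beta,\rho^{-2}\},\qquad \Lambda=4(\Lambda_0+\theta\rho^{-2}). \tag{5}$$

The letters $c,C_1,C_2$ denote positive absolute constants.

The lower bounds use one property of (3): a direction is cheap when many training points have a component along it. We make the separating direction expensive and many irrelevant directions cheap. Placing the separating direction on rare points is an idea from [4], and placing errors on unseen atoms of mass about $1/M$ is classical [12].

### A. Distribution for Arbitrary Dual Vectors

In this subsection the points lie in Euclidean input space and $K(x,z)=\exp(-\|x-z\|^2/2)$. Let $\rho\le0.3$ and $m\ge10^8$. Set

$$N=\lfloor(0.3/\rho)^2\rfloor,\qquad \mu=M/N,\qquad k=\lfloor(10^{-8}\mu)^{1/3}\rfloor .$$

Then $m\le\mu\le23m$. Define $\eta$ by $\sinh(\eta/2)=1/(100k)$. For orthonormal $v_1,\dots,v_k,h,q$, take the unit vectors

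$$g_j=\frac{v_j+h}{\sqrt2},\qquad r_j=\frac{-v_j+\eta h+\sqrt{1-\eta^2}\,q}{\sqrt2}. \tag{6}$$

Let $z$ equal each $r_j$ with probability $1/(2\mu)$, and otherwise be uniform on the $g_j$. The example is $(yz,y)$, where $y$ is an independent uniform sign.

The Gaussian feature map has the degree-one component $\exp(-\|x\|^2/2)x$. The unit vector $(h+q)/\sqrt2$ in this component gives margin at least $\exp(-1/2)/2>0.3$.

Distribution A is the uniform mixture of $N$ copies of this example, with kernel value zero between different copies. Its margin is at least $0.3/\sqrt N$, so it belongs to $\mathcal P_0(\rho)$.

### B. Distribution for a Small Penalty

Let $p,\bar p$ be orthonormal and $0<\tau\le1/50$. A *pair* consists of two atoms $(x^+,+1)$ and $(x^-,-1)$ with masses in the ratio $9:1$. There are two kinds:

$$x^\pm=p/2\pm\tau\bar p\ \ \text{(transverse)},\qquad x^\pm=(1/2\pm\tau)p\ \ \text{(radial)}.$$

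Their numbers of occurrences in the sample are $n^\pm$, and $n=n^++n^-$.

Distribution B puts mass $\pi$ on a pair with $\tau=2\rho$. The remaining mass lies on $(h,+1)$, where $h$ is a unit vector orthogonal to $p,\bar p$. In the transverse case, $\langle\bar p+h,x\rangle/\sqrt2$ shows membership in $\mathcal P_0(\rho)$. In the radial case, $(\langle p+h,x\rangle-1/2)/\sqrt2$ shows membership in $\mathcal P_1(\rho)$.

### C. Distribution for a Large Penalty

Let $\rho\le1/100$. Choose an integer $k$ and a number $\nu$ with

$$1/\rho\le k\le M/C_2,\qquad C_2\le\nu\le M/4, \tag{7}$$

where $C_2$ is large. For orthonormal $v_1,\dots,v_k,h,q,p$, now put

$$g_j=\frac{v_j}2+2\rho h,\qquad r_j=-\frac{v_j}2+2\rho h,\qquad d=4\rho q-\frac1k\sum_jr_j. \tag{8}$$

Each vector $z\in\{g_j,r_j,d,h/2\}$ generates two atoms $(\theta q/2+yz,y)$, $y=\pm1$, which share its mass equally. The masses are $1/4$ for $h/2$, $\nu/M$ for $d$, and $1/(4M)$ for each $r_j$. If $\theta=1$, we add a radial pair along $p$ with mass $10^{-3}$ and $\tau\ge2\rho$. The remaining mass, at least $1/4$, is divided equally among the $g_j$.

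This is distribution C. Its points lie in the unit ball, and $\langle h+q+\theta p,x\rangle-\theta/2$ has margin at least $2\rho$ on them. Since $\|h+q+\theta p\|<2$, it belongs to $\mathcal P_\theta(\rho)$.

The margins of $\langle w,\cdot\rangle+b$ at the two atoms of $z$ are

$$\langle w,z\rangle\pm\tilde b,\qquad \tilde b=b+\theta\langle w,q\rangle/2. \tag{9}$$

Thus one of them is misclassified whenever $\langle w,z\rangle\le0$.

## III. CONVERGENCE

We study how fast the error tends to zero. Theorems 1 and 2 are upper bounds, and Theorems 3 to 5 are lower bounds. The following assumption is needed only in Lemma 4 and Theorems 4 and 5.

**Assumption 1:** The margin $\rho$ is below a sufficiently small absolute constant, and $m$ is above a sufficiently large one.

We begin with four lemmas. Write $\|z\|_Q^2=z'Qz$. The scalar inequality $t\le\frac{\sqrt\beta}2(t^2+1/\beta)$, applied to the eigenvalues of $K$, gives

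$$z'DKDz\le\tfrac12\sqrt\beta\,\|z\|_Q^2. \tag{10}$$

**Lemma 1:** For a sample of any size from a member of $\mathcal P_\theta(\rho)$, almost surely $J\le\Lambda$.

*Proof:* Let $V=\|\sum_iu_iy_ix_i\|^2=u'DKDu$. Summing the margin inequalities with weights $u_i$ gives $\rho J\le\sqrt V+\theta|b|$. Hence $\rho^2J^2\le2V+2\theta J$.

By (10), $V\le\sqrt\beta J/2$, so $\rho^2J\le\sqrt\beta+2\theta$. Also $V=u'Da\le\|u\|\|a\|\le J^{3/2}$, so

$$\rho^2J\le2\sqrt J+2\theta\le\rho^2J/2+2\rho^{-2}+2\theta .$$

The two bounds together give $J\le\Lambda$. ∎

The next lemma combines the span argument of Vapnik and Chapelle [8] with a determinant count of the kind used for the second-order perceptron [9].

**Lemma 2:** Let $Q$ be any positive definite matrix, and let $u$ minimize $\frac12u'Qu-e'u$ over $u\ge0$. Let $u^i$ be the minimizer under the extra constraint $u_i=0$. Put $U=\mathrm{diag}(u)$ and $G=I+2U^{1/2}QU^{1/2}$. Then all but at most $5\ln\det G$ indices satisfy

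$$(Qu^i)_i\ge1/2,\qquad \|u^i-u\|_Q^2\le u_i/2. \tag{11}$$

*Proof:* If $u_i=0$, then $u^i=u$ and (11) holds. Suppose $u_i>0$. Put $g=Qu-e$, $g^i=Qu^i-e$, $s=-g^i_i$, and $t=\sum_{j\ne i}u_jg^i_j\ge0$. The KT conditions give

$$\|u^i-u\|_Q^2=-u'g^i-g'u^i\le su_i-t. \tag{12}$$

In particular, $t\le su_i$. Let $z$ satisfy $z_i=u_i$ and $|z_j|\le u_j/2$ for $j\ne i$. Then $z'g=0$, so

$$su_i/2\le su_i-t/2\le-z'Q(u^i-u)\le\|z\|_Q\sqrt{su_i}.$$

Therefore

$$su_i\le4\|z\|_Q^2. \tag{13}$$

Order the indices so that $u_1\ge u_2\ge\cdots$. The $i$th pivot of $G$ is

$$\min\{\zeta'G\zeta:\ \zeta_i=1,\ \zeta_j=0\text{ for }j>i\}\ge1 .$$

The pivots have product $\det G$, so at most $5\ln\det G$ of them exceed $5/4$. For any other $i$, the minimizing $\zeta$ satisfies

$$\sum_{j<i}\zeta_j^2+2\|U^{1/2}\zeta\|_Q^2\le1/4 .$$

Take $z=\sqrt{u_i}\,U^{1/2}\zeta$. The ordering gives $|z_j|\le u_j/2$ for $j\ne i$, and $\|z\|_Q^2\le u_i/8$. Now (13) gives $s\le1/2$, and (12) completes the proof. ∎

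**Lemma 3:** Suppose that all training points outside a pair are orthogonal to $x^+$ and $x^-$, that $n^+\ge5n^-$, and that $J<\beta n^2/200$. If $\hat f_\beta$ classifies both atoms correctly, then

$$J\ge\frac1{16\tau^4n}\ \ \text{(transverse)},\qquad J\ge\frac1{100\tau^2}\ \ \text{(radial)}. \tag{14}$$

*Proof:* Write $f=\hat f_\beta$ and suppose $f(x^+)\le1/2$. By (4), $u_i\ge\beta/2$ on the copies of $x^+$, $u_i\le\beta$ on the copies of $x^-$, and $|b|\le J$. Any product of two inner products among $x^\pm$ lies in $[0.053,0.074]$. Thus (2) gives

$$f(x^-)\ge\beta n\,(0.053\,n^+/2-0.074\,n^-)-J\ge0.009\beta n^2-J>0,$$

a contradiction. Hence $f(x^+)-f(x^-)>1/2$.

For a transverse pair, this difference equals $2\tau\langle w,\bar p\rangle\le2\tau^2\sqrt n\,\|a\|$. For a radial pair, it equals $2\tau\langle w,p\rangle$, and $f(x^-)<0$ gives $-b>0.48\langle w,p\rangle>0.12/\tau$. Since $J\ge\|a\|^2+b^2$, both claims follow. ∎

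**Lemma 4:** Under Assumption 1, a sample from distribution C has the following properties with probability at least $1/4$.

(a) Each atom of $d$ occurs between $\nu/4$ and $\nu$ times. If $\theta=1$, then $n^+\ge5n^-$ and $M/2000\le n\le M/500$.

(b) For each $b\in[-\theta/\rho,0]$ there is an $a$, vanishing on the pair, such that $\|a\|^2\le C_1k^2/M$ and $(a,b)$ has margin at least 1 at every training point outside the pair.

(c) Let $L\ge1$. Every classifier with $\|a\|^2\le Lk^2/M$ and $\langle w,d\rangle-4\rho\langle w,q\rangle\ge1/4$ has error at least $k/(512L^2M)$.

*Proof:* By Chebyshev's inequality, with probability at least $0.9$, (a) holds and each atom of $h/2$ occurs at least $M/16$ times.

Let $N_j$ count the points generated by $g_j$ or $r_j$. Call $j$ *free* if $r_j$ does not occur and $N_j\ge M/(8k)$. For large $C_2$, an index fails to be free with probability at most $0.26$. By Markov's inequality, at least $k/2$ indices are free with probability at least $0.48$. Since $\mathbb EN_j^2\le2M^2/k^2$, we also have

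$$\sum_jN_j^2\le20M^2/k \tag{15}$$

with probability at least $0.9$. These events hold together with probability at least $1/4$. Assume that they hold.

For (b), take

$$w=\frac h{2\rho}+8\sum_{j\text{ free}}v_j-2bq .$$

Then $\tilde b=0$. The inner products of $w$ with $h/2$, with all $g_j$, and with every observed $r_j$ are at least 1. Also $\langle w,d\rangle\ge-8\rho b-1+2\ge1$.

To represent $w$, set $a_i=16y_i/N_j$ on the points of each free index $j$. This supplies $8v_j$ and contributes $O(k/M)$ to $\|a\|^2$. The part of $w$ still missing has norm $O(k)$ and lies in the span of the two points $\theta q/2\pm h/2$. Spreading it over their copies contributes $O(k^2/M)$.

For (c), we may assume $\langle w,h\rangle>0$, since otherwise the error is at least $1/8$. Let

$$W=\{j:\langle w,r_j\rangle\le0\},\qquad \omega=|W|/k,\qquad v_W=\sum_{j\in W}v_j .$$

By (8) and the hypothesis,

$$k/4\le-\sum_{j\in W}\langle w,r_j\rangle\le\tfrac12\langle w,v_W\rangle .$$

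By (15) and the Cauchy-Schwarz inequality,

$$\sum_i\langle x_i,v_W\rangle^2\le\tfrac14\sum_{j\in W}N_j+\tfrac14\omega^2M\le2M\sqrt\omega .$$

Hence $k^2/4\le2M\sqrt\omega\,\|a\|^2$, and so $\omega\ge1/(64L^2)$. By (9), each $j\in W$ gives a misclassified atom of mass $1/(8M)$. ∎

**Theorem 1:** Let $\beta>0$, $0<\delta<1$ and $\ell=\ln(3+M/\Lambda)$. For every member of $\mathcal P_\theta(\rho)$, with probability at least $1-\delta$,

$$\mathrm{err}(\hat f_\beta)\le\frac{16\Lambda}{\beta M}+40\sqrt{\frac{\Lambda\ell}M}+\frac{5\ln(1/\delta)}M. \tag{16}$$

The expected error is at most the sum of the first two terms.

*Proof:* We use a Gaussian perturbation, as in [10], and a prior depending symmetrically on a double sample, as in [11].

Draw $M$ further examples. Work in the span of all $2M$ points, extended by one coordinate for the offset. On this space let $S=(\sum_{i\le2M}x_ix_i')\oplus1$. Then $\mathrm{tr}\,S\le3M$. By Lemma 1, the vector $\hat z=(w,b)$ of $\hat f_\beta$ satisfies

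$$\hat z'S^{-1}\hat z\le\|a\|^2+b^2\le\Lambda .$$

Set $\sigma^2=1/(16\ell)$ and $\lambda=\sigma\sqrt{3M/\Lambda}$. Consider the normal laws

$$\Pi=\mathcal N(0,\sigma^2(I+S/\lambda)),\qquad \Gamma=\mathcal N(\hat z,\sigma^2I).$$

Their relative entropy satisfies

$$\mathrm{KL}(\Gamma\|\Pi)\le\tfrac12\ln\det(I+S/\lambda)+\frac{\hat z'(I+S/\lambda)^{-1}\hat z}{2\sigma^2}\le\frac{3M}{2\lambda}+\frac{\lambda\Lambda}{2\sigma^2}=4\sqrt{3M\Lambda\ell}.$$

Let $L_1(z)$ and $L_2(z)$ count the errors of the affine function $z$ on the first and second samples. Swap examples $i$ and $M+i$ independently with probability $1/2$. This preserves both $\Pi$ and the law of the data. Since $\exp(0.4)+\exp(-0.8)<2$, averaging over the swaps gives

$$\mathbb E\int\exp\big(0.4(L_2-2L_1)\big)\,d\Pi\le1 .$$

The inequality $\int\psi\,d\Gamma-\mathrm{KL}(\Gamma\|\Pi)\le\ln\int\exp(\psi)\,d\Pi$ then yields

$$\mathbb E\exp\Big(0.4\int(L_2-2L_1)\,d\Gamma-\mathrm{KL}(\Gamma\|\Pi)\Big)\le1. \tag{17}$$

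By symmetry of the noise, $\int L_2\,d\Gamma\ge L_2(\hat z)/2$. At most $4\Lambda/\beta$ training points have margin below $1/2$. At any other training point the noise, whose variance is at most $2\sigma^2$, causes an error with probability at most $\exp(-\ell)$. Thus

$$\int L_1\,d\Gamma\le4\Lambda/\beta+M\exp(-\ell)\le4\Lambda/\beta+\sqrt{M\Lambda}.$$

Insert these bounds in (17) and apply Jensen's inequality to the second sample:

$$\mathbb E\exp\Big(\tfrac15M\,\mathrm{err}(\hat f_\beta)-3.2\Lambda/\beta-8\sqrt{M\Lambda\ell}\Big)\le1 .$$

Markov's inequality gives (16), and Jensen's inequality gives the bound in expectation. ∎

**Theorem 2:** For $\beta\le1$ and every member of $\mathcal P_\theta(\rho)$,

$$\mathbb E\,\mathrm{err}(\hat f_\beta)\le\frac{44\Lambda}{\beta M}+8\sqrt{\frac\Lambda M}+48\Lambda\sqrt\beta. \tag{18}$$

In particular, $\theta=0$ and $\beta=M^{-2/3}$ give expected error at most $400\rho^{-2}M^{-2/3}$.

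*Proof:* Form (1) on $n=M+1$ examples. The expected error equals the expected fraction of leave-one-out errors. Leaving out a point removes a dual variable and also a feature, and we treat these in turn.

For the dual variable, apply Lemma 2. The singular values of $KDU^{1/2}$ have sum at most

$$\|K^{1/2}\|_F\,\|K^{1/2}DU^{1/2}\|_F\le\sqrt{n\Lambda}.$$

We use $\ln(1+t^2)\le t$ for $t\ge0$, and $\ln\det(I+A+B)\le\ln\det(I+A)+\mathrm{tr}\,B$ for positive semidefinite $A,B$. They give

$$\ln\det G\le\sqrt{2n\Lambda}+2\Lambda(1+1/\beta).$$

So at most $20\Lambda/\beta+8\sqrt{n\Lambda}$ indices violate (11). Call the others good.

For the feature, let $K_i$ be column $i$ of $K$ and put $Q^i=Q-DK_iK_i'D$. The machine trained without point $i$ has the dual solution $\tilde u$ for the matrix $Q^i$ under the constraint $\tilde u_i=0$. Its margin at $x_i$ is $(Q^i\tilde u)_i$. By (10), every $z$ satisfies

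$$(K_i'Dz)^2\le z'DKDz\le\tfrac12\sqrt\beta\,\|z\|_Q^2. \tag{19}$$

In particular, $Q^i\succeq Q/2$. Put $\alpha_i=K_i'Du^i$. For good $i$, (11) and (19) give $(\alpha_i-a_i)^2\le u_i/4$. Hence $\sum_{i\text{ good}}\alpha_i^2\le3\Lambda$.

Let $\Delta=\tilde u-u^i$. Adding the optimality inequalities for $\tilde u$ and $u^i$ gives $\Delta'Q^i\Delta\le\alpha_iK_i'D\Delta$. By (19), $\|\Delta\|_Q^2\le2\sqrt\beta\,\alpha_i^2$.

The matrix $Q^i-I/\beta$ lies between $0$ and $Q$, and its diagonal is at most $n$. Since $\Delta_i=0$, it follows that

$$\big|(Q^i\tilde u)_i-(Qu^i)_i\big|^2\le\big(\sqrt n\,\|\Delta\|_Q+|\alpha_i|\big)^2\le(4n\sqrt\beta+2)\alpha_i^2 .$$

An error at a good index makes the left side at least $1/4$. There are therefore at most $12\Lambda(4n\sqrt\beta+2)$ such errors. Adding the two counts and dividing by $n$ proves (18). ∎

**Theorem 3:** Let $\rho\le0.3$ and $m\ge10^8$. Distribution A satisfies

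$$\mathbb E\inf_{u\ge0}\mathrm{err}(f_u)\ge c\,m^{-2/3}. \tag{20}$$

This remains true if the offset in (2) is chosen freely. For $\rho=0.3$ the kernel is Gaussian.

*Proof:* Fix one copy and one index $j$. Write the training points in that copy as $y_iz_i$. On unit vectors, $K(x,z)=\exp(\langle x,z\rangle-1)$. Hence (2) gives

$$f_u(r_j)-f_u(-r_j)=2\exp(-2)\sum_iu_i\big[A(z_i)+y_iB(z_i)\big], \tag{21}$$

where all sums run over that copy and

$$A(z)=\sum_l\sinh\langle r_j,z_l\rangle\sinh\langle z_l,z\rangle,\qquad B(z)=\sum_ly_l\sinh\langle r_j,z_l\rangle\cosh\langle z_l,z\rangle .$$

We show that, with constant probability, every bracket in (21) is negative.

Let $n_l$ count the occurrences of $g_l$, and let $Y_l$ be the sum of their labels. Put $Y=\sum_{l\ne j}Y_l$, and let $R$ count the occurrences of all the $r_l$. Consider the event that $r_j$ does not occur and

$$n_j\ge\frac\mu{2k},\quad \sum_ln_l\le2\mu,\quad |Y_j|\le10\sqrt{\frac\mu k},\quad |Y|\le10\sqrt\mu,\quad R\le10k. \tag{22}$$

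The vector $r_j$ is absent with probability at least $1/2$. By Chebyshev's and Markov's inequalities, (22) fails with probability less than $0.1$. So the event has probability at least $0.4$.

Put $s=\sinh(\eta/2)=1/(100k)$ and $t=\sinh((1-\eta)/2)\in[0.5,0.53]$. By (6), $\sinh\langle r_i,g_l\rangle$ equals $-t$ for $l=i$ and $s$ otherwise. Each of the $R$ rare points contributes at most 4 to $A+|B|$.

First let $z=r_i$ with $i\ne j$. The points $g_l$ contribute at most $-st(n_j+n_i)+s^2\sum_ln_l$ to $A$. Their contribution to $B$ is

$$\cosh(\eta/2)(sY-tY_j)+s\Big(\cosh\frac{1-\eta}2-\cosh\frac\eta2\Big)Y_i .$$

The last term has absolute value at most $0.13sn_i\le stn_i$. Using (22) and $k^3\le10^{-8}\mu$, we obtain

$$A+|B|\le-stn_j+2s^2\mu+|Y_j|+2s|Y|+4R\le-0.0023\frac\mu{k^2}+11\sqrt{\frac\mu k}+40k<0 .$$

Next let $z=g_i$, for any $i$. All $\langle g_l,g_i\rangle$ lie in $[1/2,1]$, so

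$$A+|B|\le-\frac{n_j}4+|Y_j|+6s\mu+4R\le-0.065\frac\mu k+10\sqrt{\frac\mu k}+40k<0 .$$

On this event, $f_u(r_j)\le f_u(-r_j)$ for every $u\ge0$ and every offset. One of these two atoms, each of mass $1/(4M)$, is then misclassified. Summing over the $Nk$ choices of copy and index bounds the left side of (20) below by $k/(10\mu)\ge c\,m^{-2/3}$. ∎

In the last two proofs, $\kappa$ is a small absolute constant chosen after $C_1$ and $C_2$. The constants in Assumption 1 are chosen after $\kappa$.

**Theorem 4:** Under Assumption 1, some member of $\mathcal P_1(\rho)$ satisfies

$$\mathbb E\inf_{\beta>0}\mathrm{err}(\hat f_\beta)\ge c\,m^{-1/2}. \tag{23}$$

*Proof:* Take distribution C with

$$\theta=1,\qquad \nu=M/4,\qquad \tau=\rho/\kappa,\qquad k=\lfloor\kappa^2\sqrt M/\rho\rfloor .$$

These parameters satisfy (7) and $2\rho\le\tau\le1/50$. Assume the event of Lemma 4, and fix any $\beta$. We bound $J$ by three trial functions.

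The zero function gives $J\le\beta M<\beta n^2/200$. Lemma 4(b) with $b=0$ gives

$$J\le C_1\kappa^4\rho^{-2}+\beta n. \tag{24}$$

For the third, use Lemma 4(b) with $b=-1/(2\tau)$, and add equal coefficients on the copies of $x^+$ to make $\langle w,p\rangle=1/\tau$. All slacks then vanish, so

$$J\le C_1\kappa^4\rho^{-2}+\frac1{4\tau^2}+\frac4{\tau^2n^+}\le\kappa^2\rho^{-2}. \tag{25}$$

If an atom of the pair is misclassified, the error is at least $10^{-4}$. Otherwise Lemma 3 gives $J\ge\kappa^2/(100\rho^2)$, and (24) implies $J\le2\beta n\le\beta M/250$.

Each atom of $d$ occurs at least $M/16$ times, so its slack is at most $1/2$. By (9), $\langle w,d\rangle\ge1/2+|\tilde b|$. By (25),

$$4\rho\langle w,q\rangle=8\rho(\tilde b-b)\le|\tilde b|+8\kappa .$$

Lemma 4(c) now applies with $L=4/\kappa^2$ and gives an error of order at least $k/M$, hence at least $c\,m^{-1/2}$. The event does not depend on $\beta$, which proves (23). ∎

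**Theorem 5:** Under Assumption 1, for every $\beta>0$ and $\theta\in\{0,1\}$, some member of $\mathcal P_\theta(\rho)$ satisfies

$$\mathbb E\,\mathrm{err}(\hat f_\beta)\ge c\min\Big\{1,\ \frac\Lambda{\beta M}+\sqrt{\frac\Lambda M}\Big\}. \tag{26}$$

*Proof:* It suffices to obtain expected error at least $c\min\{1,T\}$ for each of

$$T_1=\frac1{m\sqrt\beta},\qquad T_2=\frac\theta{m\beta},\qquad T_3=\sqrt{\frac{\Lambda_0}M},\qquad T_4=\frac\theta{\sqrt m}.$$

Theorem 4 treats $T_4$. By Theorem 3 and the inclusion $\mathcal P_0(\rho)\subset\mathcal P_1(\rho)$, we may assume $T\ge m^{-2/3}$. Then $M\min\{1,T\}\ge m^{1/3}\rho^{-2}$ is large.

For $T_1$ use distribution B with a transverse pair, and for $T_2$ use it with a radial pair. Take $\pi=\kappa\min\{1,T\}$. With probability at least $1/2$, we have $n^+\ge5n^-$ and $\pi M/2\le n\le2\pi M$. The trial functions $0$ and $\langle h,\cdot\rangle$ give

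$$J\le\min\{\beta M,\ \beta n+2/M\}.$$

This is less than $\beta n^2/200$. For $T\ge1$, use the first bound and $n\ge\kappa M/2$. For $T<1$, use the second bound and $\beta n^2\ge\kappa^2/4$.

In the transverse case, $\tau^4nJ\le64\kappa^2+32\rho^4$. In the radial case, $\tau^2J\le8\kappa+8\rho^2$. Both are incompatible with (14), so an atom of the pair is misclassified and the error is at least $\pi/10$.

For $T_3$ use distribution C with

$$\theta=0,\qquad k=\lfloor\kappa M\min\{1,T_3\}\rfloor,\qquad \nu=\frac{C_2}{\rho^4\Lambda_0}.$$

The bound $T_3\ge m^{-2/3}$ gives $\nu\le C_2Mm^{-2/3}$, and (7) holds. On the event of Lemma 4,

$$J\le C_1k^2/M\le C_1\kappa^2\Lambda_0 .$$

Since $\beta\ge\rho^4\Lambda_0^2$, the squared slack at each atom of $d$ is at most $4J/(\beta\nu)\le4C_1\kappa^2/C_2\le1/4$. Thus $\langle w,d\rangle\ge1/2$.

Only the atoms of $d$ have a component along $q$. Therefore

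$$4\rho\langle w,q\rangle\le16\rho^2\sqrt{2\nu J}\le16\kappa\sqrt{2C_1C_2}\le1/4 .$$

Lemma 4(c) with $L=\max\{1,C_1\}$ gives error at least $c\min\{1,T_3\}$. ∎

## IV. COMPARISON

Whenever $\Lambda/(\beta M)\le1$, we have $\ell=O(\ln m)$. Under Assumption 1, Theorems 1 and 5 therefore match up to $O(\sqrt{\ln m})$ for every penalty. Table I lists the main cases, with absolute constants omitted. The upper bounds in its first row use $\beta=(m\ln m)^{-2/3}$ and $\beta=M^{-2/3}$. The lower bounds in the first two rows allow $\beta$ to be chosen with knowledge of the sample and the distribution, so they cover cross-validation.

TABLE I. WORST-CASE EXPECTED ERROR OF (1) UNDER ASSUMPTION 1

| Class | Penalty | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal P_0$ | best | $m^{-2/3}$ | $m^{-2/3}\min\{(\ln m)^{1/3},\rho^{-2/3}\}$ |
| $\mathcal P_1$ | best | $m^{-1/2}$ | $m^{-1/2}\sqrt{\ln m}$ |
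| either | $\beta=1$ | $m^{-1/2}$ | $m^{-1/2}\sqrt{\ln m}$ |
| either | $\beta\ge\rho^{-4}$ | $\min\{1,\rho^{-1}m^{-1/2}\}$ | $\rho^{-1}m^{-1/2}\sqrt{\ln m}$ |

For comparison, replace $KK'$ by $K$ in (1), take $a=Du$, and let $\beta\ge1$. The trial hyperplane $(w^*,b^*)/\rho$ shows that $e'u\le2\rho^{-2}$. Applying (13) with $z$ supported on $i$ shows that a leave-one-out error forces $u_i\ge1/12$. This recovers the classical rate: the expected error is at most $24/m$ on both classes.

The extra loss caused by the offset can be removed. Replacing the kernel by $(K+1)/2$ maps $\mathcal P_1(\rho)$ into $\mathcal P_0(\rho/2)$, which restores the exponent $2/3$. By Theorem 3, no choice of nonnegative dual vector improves that exponent over the class.

## V. CONCLUSION

This paper determines the worst-case accuracy of the nonlinear machine trained by SBM on data with a margin. The best error exponent is $2/3$ for hyperplanes through the origin and $1/2$ for general hyperplanes, while the ordinary kernel SVM has exponent 1. The bound $M^{-2/3}$ is exact at a fixed margin and applies to every feasible dual vector, so a better solver cannot overcome it. Whether the logarithmic factors in Table I are necessary remains open.
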